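\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\linewidth}{0.8pt}\par}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\title{The oracle complexity of nonconvex-concave min-max problems\\
with inexact maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the cost of finding an $\eps$-primal-dual stationary
point of a composite nonconvex-concave min-max problem depends on the error
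$\nu$ of the oracle for the maximization variable. For all $\nu$ up to a fixed
fraction of $\eps$, the logarithm of the optimal dimension-free number of oracle
calls is $\Theta(\nu^2/\eps^3+\log(1/\eps))$. The upper bound is attained by a
recursive smoothing scheme, which keeps the exact-oracle rate $\eps^{-5/2}$ up to
a logarithm when $\nu={\cal O}(\eps^{3/2})$. The lower bound holds for all
randomized algorithms, on Euclidean balls of polynomial dimension, even if
function values and primal gradients have arbitrarily small inverse-polynomial
errors. Hence an oracle with error $\nu$ suffices to find an
${\cal O}(\nu)$-stationary point, but polynomially many calls reach only the
accuracy $\nu^{2/3}$, up to a logarithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper has two goals. Both concern the min-max problem
\begin{equation}\label{eq:prob}
\min_{x\in X}\Big\{\hat p(x):=h(x)+\max_{y\in Y}\Phi(x,y)\Big\},
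\end{equation}
where $h$ is a closed convex function with domain $X$, the set $Y$ is compact and
convex with diameter at most $D$, and $\Phi$ is smooth and $m$-weakly convex in
$x$ and concave in $y$. A pair $(x,y)\in X\times Y$ is a
\emph{$(\rho_x,\rho_y)$-primal-dual stationary point} of \eqref{eq:prob} if
\begin{equation}\label{eq:stat}
\begin{aligned}
\res_x(x,y)&:=\dist\big(0,\nabla_x\Phi(x,y)+\partial h(x)\big)\le\rho_x,\\
\res_y(x,y)&:=\dist\big(0,\partial[-\Phi(x,\cdot)](y)\big)\le\rho_y .
\end{aligned}
\end{equation}
Such pairs are also called game-stationary points or first-order Nash equilibria.

Kong and Monteiro \cite{KM} showed that their AIPP-S scheme finds such a pair in
${\cal O}(\rho_x^{-2}\rho_y^{-1/2})$ oracle calls. Each call must return the
\emph{exact} maximizer over $Y$ of $\Phi(x,\cdot)-\|\cdot-w\|^2/(2\lambda)$, which
is rarely available unless $\Phi(x,\cdot)$ is very simple. We suppose instead that
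the oracle returns some $y\in Y$ with
\begin{equation}\label{eq:resolvent}
\dist\Big(0,\ \partial[-\Phi(x,\cdot)](y)+\frac{y-w}{\lambda}\Big)\le\nu_y .
\end{equation}
This is the guarantee given by an inner solver with a fixed residual tolerance,
or by one that only has a biased estimate of $\nabla_y\Phi$.

Since \eqref{eq:stat} allows a dual residual of $\rho_y$, one may expect that an
error $\nu_y$ equal to a small fraction of $\rho_y$ does little harm. The
analogous statement is true in smooth nonconvex minimization. We show that it is
false for \eqref{eq:prob}, and that the cost of the error is governed by
\begin{equation}\label{eq:E}
E:=\frac{mD\nu_y^2}{\rho_x^2\,\rho_y}.
\end{equation}

The first goal is an algorithm that works for every $\nu_y\le\rho_y/8$. We present
a recursive lifting smoothing (RL-S) scheme that obtains \eqref{eq:stat} in
\[
2^{{\cal O}(E)}\cdot\tilde{\cal O}\big(\rho_x^{-2}\rho_y^{-1/2}+\rho_y^{-2}\big)
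\]
oracle calls (Theorem~\ref{thm:upper}). It applies to the whole problem class of
\cite{KM} and also tolerates errors in $\nabla_x\Phi$. Its deterministic version
uses approximate values of $\Phi$, and its randomized version uses no values.

The second goal is to show that the exponential factor is necessary. We prove that
every randomized algorithm needs $2^{\Omega(E)}$ calls (Theorem~\ref{thm:lower}).
In the hard instances $X$ and $Y$ are Euclidean balls of polynomial dimension and
$\Phi$ is infinitely differentiable. The algorithm may also query $\nabla_y\Phi$
with error $\nu_y$, and $\Phi$ and $\nabla_x\Phi$ with far smaller errors.

For $\rho_x=\rho_y=\eps$ and $\nu_y=\nu$, with the other data fixed, the optimal
number $N(\eps,\nu)$ of oracle calls therefore satisfies
\begin{equation}\label{eq:law}
\log N(\eps,\nu)=\Theta\Big(\frac{\nu^2}{\eps^3}+\log\frac1\eps\Big).
\end{equation}
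The same law holds for smooth problems accessed through a gradient oracle with
absolute error $\nu$ (Corollary~\ref{cor:law}). In particular, the complexity is
polynomial in $1/\eps$ if and only if
$\nu={\cal O}(\eps^{3/2}\sqrt{\log(1/\eps)})$. Table~\ref{tab:regimes} lists the
main regimes.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Oracle error & Oracle calls & Source\\ \hline
$\nu=0$ & ${\cal O}(\eps^{-5/2})$ & \cite{KM}\\
$\nu={\cal O}(\eps^{3/2})$ & ${\cal O}(\eps^{-5/2}\log(1/\eps))$
 & Theorem~\ref{thm:upper}\\
$\nu=\eps^{a}$, $1<a<3/2$ & $\exp(\Theta(\eps^{2a-3}))$
 & Theorems~\ref{thm:upper} and \ref{thm:lower}\\
$\nu=\eps/8$ & $\exp(\Theta(1/\eps))$
 & Theorems~\ref{thm:upper} and \ref{thm:lower}\\ \hline
\end{tabular}
\caption{Cost of obtaining \eqref{eq:stat} with $\rho_x=\rho_y=\eps$.}
\label{tab:regimes}
\end{table}

\emph{Related works.} The exact-oracle complexity of \eqref{eq:prob} is well
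understood. After the polynomial bounds of \cite{Nouiehed}, the rate
$\eps^{-5/2}$ was obtained in \cite{KM} with a resolvent oracle and, up to
logarithms, in \cite{LJJ2,OLR} with a gradient oracle. The logarithms were removed
in \cite{Ke,Pan,ZXS}. Pan, Zheng and Li \cite{Pan} proved that the rate is optimal
for deterministic gradient methods, and \cite{ZXS} did so for zero-respecting
methods. The multi-loop methods among these allow inexact inner solutions, but
they choose the inner accuracy themselves. Sufficient accuracies for an
approximate maximization oracle are given in \cite{JNJ,LJJ1}. None of these
results says what can be done when the available accuracy is worse than the
analysis requires.

Deterministic oracle errors are studied for convex problems in
\cite{dAspremont,DGN,Kerger}, and relative gradient errors for min-max problems in
\cite{Vasin}. Superpolynomial lower bounds are known for convex minimization with
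erroneous function values \cite{RL,SV}, and we borrow from those papers the idea
of using the error to hide a random direction. For min-max stationarity,
exponential lower bounds are known under joint constraints on $(x,y)$ \cite{DSZ}
and for nonconvex-nonconcave objectives \cite{BCCH}. Both go back to the long
paths of \cite{HPV}. Our instances also force a long path, but they are concave in
$y$ over a product of balls, and they are easy with exact oracles. Their product
couplings and the argument that random directions are found one at a time follow
Carmon, Duchi, Hinder and Sidford \cite{CDHS}.

On the algorithmic side, we use the smoothing of \cite{Nesterov,KM} and the
proximal dual function of \cite{ZXSL}. Our averaging step resembles cut
aggregation in a null step of a bundle method \cite{Kiwiel}. The new ingredients
are the recursion of Subsection~\ref{subsec:scheme} and the nested shortcuts of
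Subsection~\ref{subsec:hard}. We know of no earlier superpolynomial lower bound
for \eqref{eq:stat} with oracle errors far below the tolerances, and of no earlier
dimension-free upper bound when $E$ is large.

\medskip
\emph{Organization of the paper.} Section~\ref{sec:prelim} gives the assumptions,
the oracles, and a smoothed dual function. Section~\ref{sec:upper} presents the
RL-S scheme and its complexity. Section~\ref{sec:lower} proves the lower bound and
derives \eqref{eq:law}. Section~\ref{sec:concl} contains closing comments. The two
appendices analyze the convex solvers called by the scheme.

\subsection{Notation and basic definitions}

The sets $X$ and $Y$ lie in finite-dimensional Euclidean spaces ${\cal X}$ and
${\cal Y}$. The symbol $\partial$ denotes the convex subdifferential. We give
$-\Phi(x,\cdot)$ the value $+\infty$ outside $Y$, so its subdifferential includes
the normal cone of $Y$. An $h$-resolvent evaluation computes
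$\argmin_x\{\lambda h(x)+\|x-a\|^2/2\}$ for given $a$ and $\lambda>0$. If $\pi$ is
a finitely supported probability distribution, then $\mathbb E_\pi Q$ is the mean
of the function $Q$ under $\pi$. The notation $\tilde{\cal O}$ hides logarithms of
the problem parameters and tolerances.

\section{Preliminaries}\label{sec:prelim}

This section has two subsections. The first fixes the problem class and the oracle
model. The second introduces a dual function and proves the averaging inequality
on which the scheme rests.

\subsection{Assumptions and oracles}

We are given a point $(x_0,y_0)\in X\times Y$ and positive scalars
$m,L_x,L_y,D,\Delta$ with $m\le L_x$. The assumptions are those of \cite{KM}:
\begin{itemize}
\item[(A0)] $h$ is proper, closed and convex with domain $X$, and $Y$ is compact
and convex with diameter at most $D$;
\item[(A1)] for some open set $\Omega\supseteq X$, both $\Phi$ and $\nabla_x\Phi$
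are continuous on $\Omega\times Y$, and $\Phi(x,\cdot)$ is concave for each
$x\in\Omega$;
\item[(A2)] $\Phi(\cdot,y)+m\|\cdot\|^2/2$ is convex on $X$ for each $y\in Y$, and
on $X\times Y$ we have
\[
\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|\le L_x\|x-x'\|+L_y\|y-y'\|;
\]
\item[(A3)] $\hat p(x_0)-\inf_X\hat p\le\Delta$.
\end{itemize}
An \emph{oracle call} takes $(x,y)\in X\times Y$, $w\in{\cal Y}$ and $\lambda>0$,
and supplies some of the following items:
\begin{itemize}
\item[(O1)] the value $h(x)$ and one $h$-resolvent evaluation, both exact;
\item[(O2)] a vector within distance $\nu_x$ of $\nabla_x\Phi(x,y)$;
\item[(O3)] a point of $Y$ satisfying \eqref{eq:resolvent};
\item[(O4)] a number within distance $\nu_0$ of $\Phi(x,y)$;
\item[(O5)] a vector within distance $\nu_y$ of $\nabla_y\Phi(x,y)$, if $\Phi$ is
differentiable in $y$.
\end{itemize}
The bounds $\nu_0,\nu_x,\nu_y$ are known, and the errors are otherwise arbitrary.
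The upper bound needs only (O1)--(O3), and it allows the errors to depend on the
whole past of the algorithm. The lower bound grants all five items, and its oracle
is a fixed function of the query.

\subsection{Smoothed dual function}

Let $\mu:=\rho_y/(2D)$. For $z\in X$, define
\begin{gather*}
\Psi(x,y):=\Phi(x,y)+h(x)-\frac\mu2\|y-y_0\|^2,\qquad
F_z(x,y):=\Psi(x,y)+m\|x-z\|^2,\\
d(z,y):=\min_{x\in X}F_z(x,y),\qquad
P(z):=\min_{x\in X}\max_{y\in Y}F_z(x,y),\qquad Q(z):=P(z)-P_*,
\end{gather*}
where $P_*:=\inf_{x\in X}\max_{y\in Y}\Psi(x,y)$. The function $F_z$ is closed and
$m$-strongly convex in $x$, and $\mu$-strongly concave in $y$, so it has a saddle
point. Let $x(z,y)$ denote the minimizer of $F_z(\cdot,y)$.

By merging two quadratics, one call to (O3) gives a point that satisfies
\eqref{eq:resolvent} with $\Psi$ in place of $\Phi$. We call it an \emph{inexact
resolvent of $\Psi(x,\cdot)$ at $w$ with stepsize $\lambda$}.

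\begin{lem}\label{lem:basic}
We have $Q(x_0)\le\Delta+\rho_yD/4$. Moreover, for all $(z,y)\in X\times Y$,
\[
d(z,y)\le P(z),\qquad Q(z)\ge0,\qquad
m\|x(z,y)-z\|^2\le2Q(z)+2L_y^2D^2/m .
\]
\end{lem}

\begin{proof}
The first claim follows from $P(x_0)\le\hat p(x_0)$ and
$P_*\ge\inf_X\hat p-\mu D^2/2$. The bound $d\le P$ is weak duality. If
$(x^*,y^*)$ is the saddle point of $F_z$, then $Q(z)\ge m\|x^*-z\|^2$. By (A2),
$F_z(\cdot,y)$ has a subgradient at $x^*$ of norm at most $L_yD$. Hence
$\|x(z,y)-x^*\|\le L_yD/m$, and the last claim follows.
\end{proof}

The next lemma combines dual points obtained at two prox centers. The value of the
combination exceeds the corresponding average of the two values.

\begin{lem}\label{lem:mix}
Let $z,z'\in X$ and $y,y'\in Y$. Suppose that $F_z(\cdot,y)$ has a subgradient at
$z'$ of norm at most $m\|z'-z\|/8$. Then
\[
d\Big(z,\frac45y+\frac15y'\Big)\ge\frac45d(z,y)+\frac15d(z',y')
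+\frac m{25}\|z'-z\|^2 .
\]
\end{lem}

\begin{proof}
Fix $x\in X$, and let $a=\|x-z'\|$ and $b=\|z'-z\|$. Strong convexity gives
\[
F_z(x,y)\ge d(z,y)-mab/8+ma^2/2 .
\]
Expanding $\|x-z\|^2$ around $z'$ gives
\[
F_z(x,y')=F_{z'}(x,y')+mb^2+2m\ip{z'-z}{x-z'}\ge d(z',y')+mb^2-2mab .
\]
By concavity in the second argument,
\[
F_z\Big(x,\frac45y+\frac15y'\Big)\ge\frac45d(z,y)+\frac15d(z',y')
+m\Big(\frac{b^2}5-\frac{ab}2+\frac{2a^2}5\Big).
\]
The last bracket is at least $(1/5-5/32)b^2\ge b^2/25$ for every $a$.
\end{proof}

\section{Min-max optimization with inexact oracles}\label{sec:upper}

This section proves the upper bound. Its first subsection describes two solvers
for convex subproblems, and its second presents the RL-S scheme. Throughout the
section we assume that
\begin{equation}\label{eq:noise}
\nu_y\le\frac{\rho_y}8,\qquad \nu_x\le\frac{\bar\rho}{400},\qquad
\text{where }\ \bar\rho:=\min\Big\{\rho_x,\frac{m\rho_y}{L_y}\Big\},
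\end{equation}
and we use the constants
\begin{equation}\label{eq:consts}
\gamma:=\frac{\rho_x^2}{400m},\quad
G:=\gamma+\frac{\nu_y^2}\mu=(1+800E)\gamma,\quad
T:=\Big\lceil\frac{4\Delta+\rho_yD}\gamma\Big\rceil,\quad
\delta:=\frac1{6T}.
\end{equation}

\subsection{Two solvers for convex subproblems}

The first solver is the proximal gradient (PG) method with a relative stopping
rule. It is stated and analyzed in Appendix~\ref{app:pg}.

\begin{lem}\label{lem:pg}
Let $\psi$ be proper, closed and convex. Let $f$ be $a$-strongly convex with
$\ell$-Lipschitz gradient on $\dom\psi$. Let $z\in\dom\psi$ and $\eta,r>0$, and
suppose that $\nabla f$ is available with error at most $\eta/12$. Then the PG
method finds $x\in\dom\psi$ with
\[
\dist\big(0,\nabla f(x)+\partial\psi(x)\big)\le\eta\max\{1,\|x-z\|/r\}
\]
in ${\cal O}((\ell/a)\log(2+\ell/a+\ell r/\eta))$ gradient and $\psi$-resolvent
evaluations.
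\end{lem}

The second solver is an extragradient (EG) method in the style of
\cite{Nemirovski}, with an implicit step in $y$. It is stated and analyzed in
Appendix~\ref{app:eg}.

\begin{lem}\label{lem:eg}
Given $z\in X$, the EG method finds $(\bar x,\bar y)\in X\times Y$ with
\begin{equation}\label{eq:gap}
\max_{y\in Y}F_z(\bar x,y)-d(z,\bar y)\le\delta Q(z)+G
\end{equation}
in $\tilde{\cal O}(L_x/m+L_y\sqrt{D/(m\rho_y)})$ calls to {\rm(O1)--(O3)}.
\end{lem}

A proximal point step from a nonstationary center is only guaranteed to decrease
$P$ by an amount of order $\gamma$. The usual descent argument therefore needs
$G={\cal O}(\gamma)$, that is, $E={\cal O}(1)$. The next subsection removes this
restriction.

\subsection{The RL-S scheme}\label{subsec:scheme}

The scheme is built on a recursive procedure, each level of which raises a lower
bound on $d(z,\cdot)$ by $\gamma$. The procedure uses the parameters
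\[
r:=\frac{\rho_x}{4m},\qquad \eta:=\frac{\bar\rho}{32},\qquad
\lambda:=\frac{\bar\rho}{2L_y\rho_y},\qquad
J:=\Big\lceil\frac{\rho_x^2}{\bar\rho^2}\Big\rceil .
\]

\algrule
\noindent\textbf{Procedure LIFT$(z,k)$}
\algrule
\noindent\textbf{Input}: a center $z\in X$ and an integer $k\ge0$;

\noindent\textbf{Output}: a point $y\in Y$ and a finitely supported distribution
$\pi$ on $X$, unless the scheme halts;
\begin{itemize}
\item[(0)] if $k=0$, run the EG method at $z$ to obtain $(\bar x,\bar y)$, and
return $\bar y$ and the point mass at $z$;
\item[(1)] set $(y,\pi)=\mathrm{LIFT}(z,k-1)$;
\item[(2)] repeat the following $J$ times:
\begin{itemize}
\item[(a)] obtain $x$ from the PG method with $f=\Phi(\cdot,y)+m\|\cdot-z\|^2$,
$\psi=h$, $(a,\ell)=(m,3L_x)$, and $(z,\eta,r)$;
\item[(b)] if $\|x-z\|\ge r$, set $(y',\pi')=\mathrm{LIFT}(x,k-1)$ and return
$(\frac45y+\frac15y',\ \frac45\pi+\frac15\pi')$;
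\item[(c)] compute an inexact resolvent $y^+$ of $\Psi(x,\cdot)$ at $y$ with
stepsize $\lambda$; if $\|y^+-y\|\le\lambda\rho_y/4$, \emph{halt the whole scheme}
with output $(x,y^+)$; otherwise set $y=y^+$;
\end{itemize}
\item[(3)] return $(y,\pi)$.
\end{itemize}
\algrule

\begin{lem}\label{lem:test}
If step {\rm2(c)} halts, then $(x,y^+)$ satisfies \eqref{eq:stat}. Otherwise
$d(z,y^+)\ge d(z,y)+\gamma/J$.
\end{lem}

\begin{proof}
In step 2(c) we have $\|x-z\|<r$, so $F_z(\cdot,y)$ has a subgradient at $x$ of
norm at most $\eta$. Let $t=\|y^+-y\|/\lambda$. By (A2), $F_z(\cdot,y^+)$ has a
subgradient at $x$ of norm at most $\eta+L_y\lambda t$. If $t\le\rho_y/4$, then
\[
\res_x(x,y^+)\le\eta+L_y\lambda t+2mr\le\rho_x,\qquad
\res_y(x,y^+)\le t+\nu_y+\mu D\le\rho_y .
\]

Now let $t>\rho_y/4$. Then $\nu_y\le t/2$ and $\eta\le L_y\lambda t/4$. The
resolvent condition and concavity give
\[
F_z(x,y^+)\ge F_z(x,y)+\lambda t^2-\nu_y\lambda t\ge d(z,y)+\lambda t^2/2 .
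\]
Strong convexity in $x$ and the bound $\lambda\le m/(2L_y^2)$ give
\[
F_z(x,y^+)-d(z,y^+)\le\frac{(\eta+L_y\lambda t)^2}{2m}\le\frac{25}{64}\lambda t^2 .
\]
Since $\lambda\rho_y^2\ge\bar\rho^2/(2m)$, the increase of $d(z,\cdot)$ is at
least $7\lambda t^2/64\ge7\bar\rho^2/(2048m)\ge\gamma/J$.
\end{proof}

\begin{prop}\label{prop:lift}
If $\mathrm{LIFT}(z,k)$ returns $(y,\pi)$, then
\begin{equation}\label{eq:lift}
Q(z)\ \ge\ d(z,y)-P_*\ \ge\ (1-\delta)\mathbb E_\pi Q-G+k\gamma .
\end{equation}
\end{prop}

\begin{proof}
The first inequality is in Lemma~\ref{lem:basic}. We prove the second by induction
on $k$. For $k=0$ it follows from \eqref{eq:gap}, because
$\max_yF_z(\bar x,y)\ge P(z)$.

Let $k\ge1$. The pair from step 1 satisfies the inequality with $k-1$. By
Lemma~\ref{lem:test}, each completed step 2(c) increases $d(z,y)$ by at least
$\gamma/J$. This settles the case of a return in step 3.

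If the procedure returns in step 2(b), then $F_z(\cdot,y)$ has a subgradient at
$x$ of norm at most $\eta\|x-z\|/r\le m\|x-z\|/8$. Apply Lemma~\ref{lem:mix} with
$z'=x$, and use the inequalities with $k-1$ for $d(z,y)$ and $d(x,y')$. The claim
follows because $mr^2/25=\gamma$.
\end{proof}

Once $k\gamma$ exceeds $G$, inequality \eqref{eq:lift} says that the centers
visited by the recursion are on average better than $z$, up to the factor
$1-\delta$. The scheme moves to one of them.

\algrule
\noindent\textbf{RL-S scheme}
\algrule
\noindent\textbf{Input}: the data in (A0)--(A3), tolerances $(\rho_x,\rho_y)$, and
error bounds satisfying \eqref{eq:noise};

\noindent\textbf{Output}: a pair satisfying \eqref{eq:stat}, or a report of
failure;
\begin{itemize}
\item[(0)] set $z_0=x_0$, $t=1$, and $k_*=\lceil2400E\rceil+6$;
\item[(1)] set $(y,\pi)=\mathrm{LIFT}(z_{t-1},k_*)$;
\item[(2)] choose $z_t$ by one of the following rules:
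\begin{itemize}
\item[(R)] draw $z_t$ from $\pi$;
\item[(D)] for each EG run made in step 1, with center $z$ and output
$(\bar x,\bar y)$, estimate $F_z(\bar x,\bar y)$ using (O4); let $z_t$ be a center
with the smallest estimate;
\end{itemize}
\item[(3)] if $t=T$, report failure; otherwise set $t=t+1$ and go to (1).
\end{itemize}
\algrule

\begin{thm}\label{thm:upper}
Assume {\rm(A0)--(A3)} and \eqref{eq:noise}. Then the following statements hold:
\begin{itemize}
\item[(a)] the number of oracle calls made by the RL-S scheme is at most
\[
2^{2400E}\cdot\tilde{\cal O}\left(\left[1+\frac{m(\Delta+\rho_yD)}{\rho_x^2}\right]
\left[L_y\sqrt{\frac D{m\rho_y}}+\frac{L_x\rho_x^2}{m\bar\rho^2}\right]\right);
\]
\item[(b)] any pair that it outputs satisfies \eqref{eq:stat};
\item[(c)] with rule {\rm(R)} it outputs a pair with probability at least $1/2$,
and with rule {\rm(D)} and $\nu_0\le\gamma$ it always outputs a pair.
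\end{itemize}
\end{thm}

\begin{proof}
(a) Each of the at most $T$ iterations invokes LIFT fewer than $2^{k_*+1}$ times.
Apart from its recursive calls, an invocation makes either one EG run, or at most
$J$ PG runs and $J$ resolvent calls. Now apply Lemmas~\ref{lem:pg} and
\ref{lem:eg}, noting that $\nu_x\le\eta/12$.

(b) This is part of Lemma~\ref{lem:test}.

(c) Let ${\cal A}_t$ be the event that the scheme does not halt in its first $t$
iterations. We have $k_*\gamma\ge3G+3\gamma$. Hence, on ${\cal A}_t$,
Proposition~\ref{prop:lift} gives
\begin{equation}\label{eq:mean}
(1-\delta)\mathbb E_\pi Q\le Q(z_{t-1})-2G-3\gamma .
\end{equation}
Under rule (R), let $q_t=\mathbb E[Q(z_t)\mathbf 1_{{\cal A}_t}]$ and
$q_0=Q(x_0)$. The event ${\cal A}_t$ is determined before $z_t$ is drawn, and
$Q\ge0$. Thus \eqref{eq:mean} implies
\begin{equation}\label{eq:rec}
(1-3\delta)q_t\le q_{t-1}-\gamma\Pr({\cal A}_t).
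\end{equation}
Multiply by $(1-3\delta)^{t-1}$, which is at least $1/2$ for $t\le T$, and sum
over $t$. By Lemma~\ref{lem:basic}, we get
$\gamma T\Pr({\cal A}_T)/2\le Q(x_0)\le\gamma T/4$. Hence
$\Pr({\cal A}_T)\le1/2$.

Now consider rule (D). For each EG run, both $P(z)$ and $F_z(\bar x,\bar y)$ lie
between $d(z,\bar y)$ and $\max_yF_z(\bar x,y)$. So the estimate is within
$\delta Q(z)+G+\gamma$ of $P(z)$. Since $\pi$ is supported on the centers of these
runs,
\[
(1-\delta)Q(z_t)\le(1+\delta)\mathbb E_\pi Q+2G+2\gamma .
\]
Multiply by $(1-\delta)/(1+\delta)$, and use \eqref{eq:mean} and
$(1-\delta)^2/(1+\delta)\ge1-3\delta$. This gives
$(1-3\delta)Q(z_t)\le Q(z_{t-1})-\gamma$. If the scheme did not halt in $T$
iterations, the summation used for \eqref{eq:rec} would give
$\gamma T/2\le\gamma T/4$, which is impossible.
\end{proof}

Three comments on Theorem~\ref{thm:upper} may be useful. First, a failure under
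rule (R) is reported, so restarting gives a method that always succeeds at no more
than twice the stated cost in expectation. Second, if $\rho_x=\rho_y=\eps$ and the
other data are fixed, then each PG run costs ${\cal O}(1)$ calls and the bound is
$2^{{\cal O}(\nu_y^2/\eps^3)}\cdot{\cal O}(\eps^{-5/2}\log(1/\eps))$. Third, if
$\Phi(\cdot,y)$ is convex, then any $m\in(0,L_x]$ is admissible. Taking $m$ of
order $\eps/D$ gives $E={\cal O}(1)$ even for $\nu_y=\eps/8$. Thus, when $\nu_x$
is small enough for \eqref{eq:noise}, convex-concave problems incur no exponential
cost.

\section{Lower complexity bound}\label{sec:lower}

This section shows that the exponent in Theorem~\ref{thm:upper} is optimal up to
an absolute constant. Its first subsection builds a normalized hard function. Its
second builds the oracle and proves the lower bound.

The idea is as follows. The primal variable carries a signal along a path with
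about $2^K$ nodes, and at every stationary point the signal has reached the last
node. The path is organized into nested blocks. Each block has a dual coordinate
that routes the signal either through the block or along a shortcut past it. Exact
maximization opens the shortcuts, and this keeps the initial gap bounded
independently of $K$. However, a node lies inside at most $K$ blocks. An error of
order $\sqrt K$ can therefore conceal every shortcut that leads past the current
node.

\subsection{The hard function}\label{subsec:hard}

Fix an integer $K\ge1$ and a scalar $R\ge\sqrt K$. The letter $c$ denotes positive
absolute constants, which may change from line to line. The construction uses one
more absolute constant $\kappa$. The constants $c$ do not depend on $\kappa$, and
$\kappa$ is taken sufficiently large in terms of them. Set
\[
N:=3\cdot2^K-1,\qquad \Lambda:=\kappa^{12},\qquad B:=\kappa^3R,\qquad
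\zeta:=1/(\Lambda B^2).
\]

\emph{The graph.} The nodes are $1,\dots,N$. The interval $[1,N]$ is the
\emph{block} of height $K$. A block $[s,t]$ of height $k\ge1$ is called
\emph{proper}. It has the two children $[s+1,b]$ and $[b,t-1]$, where $b=(s+t)/2$,
and these are blocks of height $k-1$. By induction, a block of height $k$ has
$t-s=3\cdot2^k-2$. In particular, $t=s+1$ at height $0$.

Every block $[s,t]$ owns the \emph{direct arc} $s\to t$. A proper block also owns
the two \emph{side arcs} $s\to s+1$ and $t-1\to t$.

Each node other than $1$ and $N$ is one of the nodes $s+1,b,t-1$ of exactly one
proper block. We may therefore assign scales by
\[
(\alpha_{s+1},\alpha_b,\alpha_{t-1}):=(\kappa^2,\kappa,1),\qquad
(\alpha_1,\alpha_N):=(\kappa^2,\kappa).
\]
The following facts are immediate from the construction:
\begin{itemize}
\item[(G1)] each node is the head of at most two arcs and the tail of at most two
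arcs; all arcs leaving a node are owned by one block; distinct blocks have
distinct right endpoints;
\item[(G2)] every direct arc $i\to j$ has $\alpha_j=\alpha_i/\kappa$;
\item[(G3)] each node lies in the interior of at most $K$ blocks, because blocks
of equal height have disjoint interiors.
\end{itemize}

\emph{Three scalar functions.} Fix a convex $C^\infty$ function $\vartheta$ that
vanishes on $(-\infty,1/4]$, is affine on $[1/2,\infty)$, and has
$\vartheta(1/2)=2$. Define
\[
\theta(v):=\kappa^7\tanh\frac{\vartheta(v)}{\kappa^7},\qquad
\phi(v):=15(\pi+\arctan v),\qquad
\chi(v):=\begin{cases}e^{2-1/(v-1/2)},&v>1/2,\\0,&v\le1/2.\end{cases}
\]
These functions are $C^\infty$, nonnegative and nondecreasing. The functions
$\phi$ and $\chi$, and the first two derivatives of all three, are bounded by $c$.
Moreover,
\begin{gather}
\theta\le\min\{\vartheta,\kappa^7\},\qquad \theta''\ge-c\kappa^{-7},\qquad
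\theta\ge1\text{ on }[1/2,\infty),\label{eq:theta}\\
\chi\ge1\text{ on }[1,\infty),\qquad \phi'\ge3\text{ on }[-2,1],\label{eq:push}\\
v\phi'(v)\le\phi(v),\qquad v\chi'(v)\le(\kappa-1)\chi(v)+\kappa^{-12}
\qquad\forall v\in\R.\label{eq:homog}
\end{gather}
Only the last inequality needs comment. For $a=v-1/2>0$ we have
$v\chi'(v)=\chi(v)(a+1/2)/a^2$. If $a\ge\kappa^{-1/2}$, then
$(a+1/2)/a^2\le\sqrt\kappa+\kappa/2\le\kappa-1$. If $a<\kappa^{-1/2}$, then
$v\chi'(v)\le e^2a^{-2}e^{-1/a}\le e^2\kappa e^{-\sqrt\kappa}\le\kappa^{-12}$.

\medskip
\emph{The function.} Given $u_1,\dots,u_N\in\R^n$ and $x,y\in\R^n$, write
\[
\xi_i:=\ip{u_i}{x}/\alpha_i,\qquad q_i:=\ip{u_i}{y}.
\]
Each arc $e$ has a \emph{gate} $g_e$. The direct arc of a proper block $[s,t]$ has
$g_e=\theta(q_t)$, and its two side arcs have $g_e=\theta(1-q_t)$. The arc of a
block of height $0$ has $g_e=1$. Define
\begin{equation}\label{eq:H}
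\begin{aligned}
W(x,y)&:=\alpha_1^2\phi(\xi_1)
+\sum_{e=(i\to j)}\alpha_j^2\,g_e\,\chi(\xi_i)\,\phi(\xi_j),\\
H(x,y)&:=\frac12\|x\|^2-W(x,y)-\frac1{2\kappa^2}\|y\|^2 .
\end{aligned}
\end{equation}
The \emph{normalized problem} is \eqref{eq:prob} with $\Phi=H$,
$X=\{\|x\|\le B\}$, $Y=\{\|y\|\le4B\}$, and $h$ the indicator function of $X$.

We call the family $(u_i)$ \emph{incoherent} if its members are unit vectors and
$|\ip{u_i}{u_j}|\le\zeta$ for $i\ne j$. In that case the Gram matrix of any index
set $S$ with $|S|\le1/(2\zeta)$ has norm at most $2$. Hence
\begin{equation}\label{eq:frame}
\sum_{i\in S}\ip{u_i}{v}^2\le2\|v\|^2,\qquad
\Big\|\sum_{i\in S}a_iu_i\Big\|^2\le2\sum_{i\in S}a_i^2
\end{equation}
for all vectors $v$ and scalars $a_i$.

\begin{prop}\label{prop:hard}
For an incoherent family, the following statements hold:
\begin{itemize}
\item[(a)] if $\|x\|\le2B$ and $y\in\R^n$, then $\|\nabla^2H(x,y)\|\le\Lambda$ and
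$\nabla^2_{yy}H(x,y)\preceq-I/(2\kappa^2)$;
\item[(b)] $\max_YH(0,\cdot)-\min_X\max_YH\le\Lambda$;
\item[(c)] every $(1,R)$-primal-dual stationary point of the normalized problem
has $\xi_N\ge1$.
\end{itemize}
\end{prop}

\begin{proof}
Let $\|x\|\le2B$ and $A:=\{i:\xi_i>1/2\}$. By \eqref{eq:frame}, any subset of $A$
with at most $1/(2\zeta)$ elements has at most $32B^2$ elements. Since
$1/(2\zeta)>32B^2+1$, it follows that $|A|\le32B^2$. So \eqref{eq:frame} applies
to $A$ and gives
\begin{equation}\label{eq:active}
|A|\le\sum_{i\in A}\alpha_i^2\le8\|x\|^2 .
\end{equation}
Call an arc \emph{live} if its tail is in $A$. Arcs that are not live contribute
nothing to $W$ or to its derivatives at $(x,y)$. The live arcs and the first term
of $W$ involve at most $3|A|+1\le1/(2\zeta)$ of the vectors $u_i$, so
\eqref{eq:frame} applies to those vectors.

(a) Each term of $W$ depends on at most three of the coordinates $\xi_i,q_i$. Its
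first and second partial derivatives in these coordinates are at most
$c\kappa^{11}$ in absolute value. By (G1), each coordinate occurs in at most five
terms. Hence the matrix of second partial derivatives has norm at most
$c\kappa^{11}$. Using \eqref{eq:frame} and $\alpha_i\ge1$, we get
$\|\nabla^2H\|\le c\kappa^{11}\le\Lambda$.

Each term involves at most one $q_t$. Thus
$\nabla_{yy}^2W=\sum_ta_tu_tu_t^{\top}$, where $a_t\ge-c\kappa^4\kappa^{-7}$ by
\eqref{eq:theta}. By \eqref{eq:frame},
$\nabla^2_{yy}H\preceq(c\kappa^{-3}-\kappa^{-2})I\preceq-I/(2\kappa^2)$.

(b) Let $x\in X$. Let $y^\circ$ be the sum of the vectors $u_t$ over the proper
blocks $[s,t]$ that own a live arc. By (G1), this is a sum of at most $|A|$
distinct members of the family. Therefore $\|y^\circ\|^2\le2|A|\le16\|x\|^2$, and
so $y^\circ\in Y$.

For each of these blocks, $|\ip{u_t}{y^\circ}-1|\le\zeta|A|\le1/4$. Hence, at
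$y^\circ$, every live side arc has gate $0$ and every live direct arc has gate at
most $\vartheta(5/4)$. By (G2),
$W(x,y^\circ)\le c\kappa^4+c\kappa^{-2}\sum_{i\in A}\alpha_i^2$. Together with
\eqref{eq:active}, this yields
\begin{equation}\label{eq:test}
W(x,y^\circ)+\frac1{2\kappa^2}\|y^\circ\|^2\le c\kappa^4+c\kappa^{-2}\|x\|^2 .
\end{equation}
Thus $H(x,y^\circ)\ge-c\kappa^4\ge-\Lambda$. Since $H(0,\cdot)\le0$, part (b)
follows.

(c) Let $(x,y)$ satisfy $\res_x\le1$ and $\res_y\le R$. We first show that $x$ is
in the interior of $X$. By the strong concavity in (a),
\[
H(x,y^\circ)-H(x,y)\le R\|y^\circ-y\|-\frac{\|y^\circ-y\|^2}{4\kappa^2}
\le\kappa^2R^2 .
\]
Combining this with \eqref{eq:test}, we obtain
\begin{equation}\label{eq:Wbound}
W(x,y)\le c\kappa^4+c\kappa^{-2}\|x\|^2+\kappa^2R^2 .
\end{equation}
Let $w_i\ge0$ be the partial derivative of the expression for $W$ in \eqref{eq:H}
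with respect to $\xi_i$, so that $\nabla_xW=\sum_iw_iu_i/\alpha_i$. There are at
most $2|A|$ live arcs, and $\alpha_j^2g_e\le\kappa^{11}$. Applying
\eqref{eq:homog} to each term, and then \eqref{eq:active} and \eqref{eq:Wbound},
we get
\[
\ip{x}{\nabla_xW}=\sum_i\xi_iw_i\le\kappa W+\frac{c|A|}\kappa
\le c\kappa^5+\frac c\kappa\|x\|^2+\kappa^3R^2\le\frac c\kappa B^2 .
\]
The normal cone of $X$ at $x$ consists of nonnegative multiples of $x$. Hence
$\res_x\le1$ implies
\[
\|x\|\ge\ip{x}{\nabla_xH}\ge\|x\|^2-cB^2/\kappa .
\]
This is impossible if $\|x\|=B$. So $x$ is an interior point, and
$\|\nabla_xH(x,y)\|\le1$.

We now follow the signal. Since $\sum_jw_j\le c\kappa^{11}B^2\le1/\zeta$,
incoherence gives
\[
-1\le\ip{u_i}{\nabla_xH}\le\alpha_i\xi_i-w_i/\alpha_i+1 .
\]
Thus $\xi_i\ge w_i/\alpha_i^2-2\ge-2$ for every $i$. In view of \eqref{eq:push},
it follows that
\begin{equation}\label{eq:switch}
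w_i\ge\alpha_i^2\phi'(\xi_i)\quad\Longrightarrow\quad\xi_i\ge1 .
\end{equation}
The first term of $W$ makes the premise true for $i=1$, so $\xi_1\ge1$. Call an
arc \emph{open} if its gate is at least $1$. If $i\to j$ is open and $\xi_i\ge1$,
then $\chi(\xi_i)\ge1$, and \eqref{eq:switch} gives $\xi_j\ge1$.

It remains to show that each block $[s,t]$ contains an open path from $s$ to $t$.
We use induction on the height. At height $0$ the direct arc is open. In a proper
block with $q_t\ge1/2$, the direct arc is open by \eqref{eq:theta}. If $q_t<1/2$,
both side arcs are open, and together with the open paths of the two children they
form the required path. Applying this to $[1,N]$ gives $\xi_N\ge1$.
\end{proof}

\subsection{The oracle and the complexity bound}

For $j\ge0$, let $H^{(j)}$ be the function \eqref{eq:H} obtained after replacing
$u_i$ by $0$ for all $i>j$. Fix $\tau\in(0,1/4]$. The oracle below answers as if
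the path ended one node past the last node that the query has reached.

\algrule
\noindent\textbf{Truncating oracle}
\algrule
\noindent\textbf{Input}: $(x,y)\in X\times Y$, $w\in\R^n$, and $\lambda>0$;
\begin{itemize}
\item[(0)] let $j$ be the largest index $i$ with
$\max\{|\ip{u_i}{x}|,|\ip{u_i}{y}|\}>\tau$, or $j=0$ if there is none; set
$\tilde H=H^{(j+1)}$;
\item[(1)] return $\tilde H(x,y)$, $\nabla_x\tilde H(x,y)$,
$\nabla_y\tilde H(x,y)$, and the lexicographically smallest maximizer over $Y$ of
$\tilde H(x,\cdot)-\|\cdot-w\|^2/(2\lambda)$.
\end{itemize}
\algrule

\begin{lem}\label{lem:oracle}
For an incoherent family, the truncating oracle implements {\rm(O2)--(O5)} for the
normalized problem with $\nu_0=\nu_x=\Lambda K\tau$ and $\nu_y=\Lambda\sqrt K$.
\end{lem}

\begin{proof}
In a neighborhood of $x$, an arc with tail greater than $j$ contributes to neither
$H$ nor $\tilde H$. An arc with tail at most $j$ involves some $u_i$ with $i>j+1$
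only if it is one of the two arcs leaving $s$ in a proper block with $s<j+1<t$. By
(G3), there are at most $K$ such blocks. Since $\theta(0)=0$, near $x$ and for
every value of the second argument we have
\[
\tilde H-H=\sum_{[s,t]:\ s<j+1<t}\chi(\xi_s)\Big\{\alpha_t^2\theta(q_t)\phi(\xi_t)
+\alpha_{s+1}^2\big[\theta(1-q_t)-\theta(1)\big]\phi(\xi_{s+1})\Big\}.
\]
At the query point, these blocks have $|q_t|\le\tau$. So $\theta(q_t)=0$ and
$|\theta(1-q_t)-\theta(1)|\le c\tau$. The errors in the value and in the
$x$-gradient are therefore at most $c\kappa^4K\tau\le\Lambda K\tau$.

At any point $(x,y')$, the vector $\nabla_y(\tilde H-H)$ is a combination of at
most $K\le1/(2\zeta)$ distinct vectors $u_t$, with coefficients at most
$c\kappa^4$ in absolute value. By \eqref{eq:frame}, its norm is at most
$\Lambda\sqrt K$. Taking $y'=y$ gives (O5). Taking $y'$ to be the returned
maximizer, and using its first-order optimality condition, gives (O3).
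\end{proof}

\begin{lem}\label{lem:progress}
Let $\omega:=\min\{\zeta,\tau/(4B)\}$. There is a dimension
$n={\cal O}(K/\omega^2)$ with the following property. For every randomized
algorithm that makes at most $N-1$ calls to the truncating oracle, there is an
incoherent family for which the output has $\xi_N\ge1$ with probability at most
$2^{-K}$.
\end{lem}

\begin{proof}
Draw $u_1,\dots,u_N$ independently and uniformly from the unit sphere of $\R^n$.
For a fixed vector $v$, the standard spherical cap bound reads
$\Pr(|\ip{u_i}{v}|>\omega\|v\|)\le2e^{-n\omega^2/2}$. Take the least $n$ for which
the right-hand side is at most $1/(3N^3)$.

We may assume that the algorithm makes exactly $N-1$ calls and that its output is
in $X\times Y$. We regard the output as an $N$th query. Consider an auxiliary run,
with the same random seed, in which call $k$ is answered by the truncating oracle
of the family $(u_1,\dots,u_k,0,\dots,0)$. The $k$th query $(x^k,y^k)$ of this run
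is independent of $u_k,\dots,u_N$. By a union bound over at most $3N^2$ events,
with probability at least $1-1/N$ the family is incoherent and
\[
|\ip{u_i}{x^k}|\le\tau,\qquad|\ip{u_i}{y^k}|\le\tau
\qquad\text{for all }1\le k\le i\le N .
\]

On this event, the index $j$ at query $k$ is at most $k-1$, and it is the same for
the full and the auxiliary family. The function $H^{(j+1)}$ is then also the same.
By induction on $k$, the true run coincides with the auxiliary run, so its output
has $\xi_N\le\tau<1$. Conditional on incoherence, the probability that $\xi_N\ge1$
is thus at most $1/(N-1)\le2^{-K}$. Averaging over the family finishes the proof.
\end{proof}

The lower bound follows by rescaling.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Suppose that
$\varsigma\in(0,1]$, $L_x\ge m$, and
\[
\nu_y\le\rho_y,\qquad E\ge C,\qquad \Delta\ge\frac{C\rho_x^2}m,\qquad
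L_y^2\ge\frac{Cm\rho_y}D .
\]
Then, for every randomized algorithm that makes at most $2^{E/C}$ oracle calls,
there is an instance satisfying {\rm(A0)--(A3)} and an oracle {\rm(O1)--(O5)} with
errors
\[
\nu_y,\qquad\nu_x=\varsigma\rho_x,\qquad\nu_0=\varsigma\rho_x^2/m,
\]
for which the output satisfies \eqref{eq:stat} with probability at most
$2^{-E/C}$.

In this instance, $X$ and $Y$ are known Euclidean balls of dimension
${\cal O}(\varsigma^{-2}(mD\rho_y/\rho_x^2)^4)$, $h$ is the indicator function of
$X$, and $\Phi$ is $C^\infty$ with $\|\nabla^2\Phi\|\le\max\{m,C\rho_y/D\}$ on
$X\times Y$.
\end{thm}

\begin{proof}
Let $C:=16\kappa^3\Lambda^3$, and define
\[
\sigma:=\frac{\Lambda\rho_x^2}m,\quad
R:=\sqrt{\frac{D\rho_y}{8\kappa^3\sigma}},\quad
s_x:=\frac\sigma{\rho_x},\quad s_y:=\frac{\sigma R}{\rho_y},\quad
K:=\Big\lfloor\frac{2E}C\Big\rfloor,\quad \tau:=\frac\varsigma{\Lambda^2K}.
\]
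Then $K\ge E/C\ge1$. We also have $2E/C=(R\nu_y/(\Lambda\rho_y))^2$. Hence
$\Lambda\sqrt K\le R\nu_y/\rho_y$, and in particular $R\ge\sqrt K$.

Take $\Phi(x,y)=\sigma H(x/s_x,y/s_y)$ on the balls of radii $Bs_x$ and $4Bs_y$,
with $(x_0,y_0)=(0,0)$. Let $\Omega$ be the open ball of radius $2Bs_x$. The
diameter of $Y$ is $8Bs_y=D$. Moreover,
\[
\frac{\sigma\Lambda}{s_x^2}=m,\qquad
\frac{\sigma\Lambda}{s_y^2}=\frac{8\kappa^3\Lambda\rho_y}D,\qquad
\frac{\sigma\Lambda}{s_xs_y}=\sqrt{\frac{8\kappa^3\Lambda m\rho_y}D}\le L_y,\qquad
\sigma\Lambda\le\Delta .
\]
So Proposition~\ref{prop:hard}(a)--(b) gives (A0)--(A3) and the Hessian bound.

The rescaling multiplies values by $\sigma$, primal gradients and residuals by
$\rho_x$, and dual gradients and residuals by $\rho_y/R$. A resolvent query
$(w,\lambda)$ for $\Phi$ corresponds to the query $(w/s_y,\lambda\sigma/s_y^2)$
for $H$. By Lemma~\ref{lem:oracle}, the rescaled truncating oracle has errors at
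most
\[
\sigma\Lambda K\tau=\nu_0,\qquad \rho_x\Lambda K\tau\le\nu_x,\qquad
\rho_y\Lambda\sqrt K/R\le\nu_y .
\]
Condition \eqref{eq:stat} corresponds to $(1,R)$-stationarity for the normalized
problem. Since $2^{E/C}\le2^K\le N-1$, the probability bound follows from
Proposition~\ref{prop:hard}(c) and Lemma~\ref{lem:progress}. Finally,
$K\le R^2\le mD\rho_y/\rho_x^2$ and $1/\omega={\cal O}(R^3/\varsigma)$, so
$n={\cal O}(R^8/\varsigma^2)$ is as stated.
\end{proof}

We add two comments. First, the hard instance is strongly concave in $y$ with
modulus $\Theta(\rho_y/D)$. Its max function has an ${\cal O}(m)$-Lipschitz
gradient and an initial gap ${\cal O}(\rho_x^2/m)$. With exact maximizers,
${\cal O}(1)$ projected gradient steps solve it, so the difficulty is due entirely
to the oracle error. Second, some error in (O4) is necessary for a lower bound
that is superpolynomial in the dimension. With exact values, finite differences
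recover $\nabla_y\Phi$ to any accuracy in ${\cal O}(n)$ calls.

We can now prove \eqref{eq:law}. Let $N(\eps,\nu)$ be the least number of oracle
calls with which a randomized algorithm obtains \eqref{eq:stat} for
$\rho_x=\rho_y=\eps$, with probability at least $1/2$, on every instance and
oracle of the class considered and in every dimension.

\begin{cor}\label{cor:law}
Relation \eqref{eq:law} holds for all sufficiently small $\eps$, uniformly in
$\nu$, in each of the following settings:
\begin{itemize}
\item[(a)] the data $(m,L_x,L_y,D,\Delta)$ and an exponent $a\ge3$ are fixed, and
the oracle supplies {\rm(O1)--(O4)} with $\nu_0=\nu_x=\eps^a$ and
$\nu_y=\nu\in[0,\eps/8]$;
\item[(b)] the data $(L,D,\Delta)$ are fixed, $\nabla\Phi$ is $L$-Lipschitz,
projections onto $Y$ are available, and the oracle supplies {\rm(O1)}, {\rm(O2)}
and {\rm(O5)} with $\nu_x=\nu_y=\nu\in[0,\eps/400]$.
\end{itemize}
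\end{cor}

\begin{proof}
In setting (b), take $m=L_x=L_y=L$.

The upper bound in (a) is Theorem~\ref{thm:upper}. In (b), let
$\nu'=12\max\{\nu,\eps^{3/2}\}$, which is at most $\eps/8$. Apply
Lemma~\ref{lem:pg} with $f=-\Psi(x,\cdot)+\|\cdot-w\|^2/(2\lambda)$, with $\psi$
the indicator function of $Y$, and with $(z,\eta,r)=(y_0,\nu',D)$. This computes
each inexact resolvent used by the scheme with error $\nu'$, in a number of calls
polynomial in $1/\eps$. Theorem~\ref{thm:upper} with rule (R) and $\nu_y=\nu'$ then
gives the upper bound.

For the lower bound, Theorem~\ref{thm:lower} with a small enough $\varsigma$ gives
$\log N=\Omega(\nu^2/\eps^3)$ whenever $E\ge2C$. Next, taking $Y$ to be a
singleton shows that both classes contain the unconstrained minimization of
functions with $m$-Lipschitz gradient and initial gap $\Delta$. By \cite{CDHS},
every randomized algorithm needs $\Omega(m\Delta/\eps^2)$ exact first-order calls
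to find an $\eps$-stationary point of such functions with probability $1/2$. Hence
$\log N=\Omega(\log(1/\eps))$ for every $\nu$. The two bounds together give the
claim.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Corollary~\ref{cor:law} can also be read with $\nu$ given and $\eps$ free. With
polynomially many calls in $1/\nu$, the best accuracy that can be guaranteed is of
order $(\nu^2/\log(1/\nu))^{1/3}$. An accuracy of order $\nu$ is attainable, but
its worst-case cost is $\exp(\Theta(1/\nu))$.

Keeping the two tolerances separate, as in \cite{KM}, shows where this gap comes
from. For $\nu_y\le\rho_y$ we have $E\le mD\rho_y/\rho_x^2$, so an exponential
regime exists only if $mD\rho_y\gg\rho_x^2$. This is also the regime in which the
dual tolerance dominates the bound of \cite{KM} that converts primal-dual
stationarity into near directional stationarity of $\hat p$. Relaxing $\rho_y$
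reduces the number of exact oracle calls, but the error that can be handled
efficiently grows only like $\rho_x\sqrt{\rho_y/(mD)}$.

Several questions remain. First, the absolute constants in the two exponents are
far apart, and we have not tried to optimize them. Second, the hard function is
not affine in $y$, and the threshold may differ for the Lagrangians of constrained
problems. Finally, Theorem~\ref{thm:lower} concerns worst-case errors. It would be
useful to know which properties of a particular inner solver, beyond the residual
bound \eqref{eq:resolvent}, restore polynomial complexity above the threshold.

\appendix

\section{The PG method}\label{app:pg}

This appendix proves Lemma~\ref{lem:pg}. Set $v_0=z$. For $j\ge1$, let $g_j$ be
the available approximation of $\nabla f(v_{j-1})$, and compute
\[
v_j=\argmin_v\Big\{\ip{g_j}{v}+\psi(v)+\frac\ell2\|v-v_{j-1}\|^2\Big\},\qquad
b_j=\ell\|v_j-v_{j-1}\| .
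\]
The method outputs $x=v_j$ at the first $j$ with
$3b_j\le\eta\max\{1,\|v_j-z\|/r\}$.

\begin{proof}[Proof of Lemma~\ref{lem:pg}]
Let $\nu=\eta/12$ and $F=f+\psi$, and let $v_*$ minimize $F$. The optimality
condition for $v_j$ gives $\dist(0,\nabla f(v_j)+\partial\psi(v_j))\le2b_j+\nu$.
So the output has the stated property.

Suppose that the method has not stopped by step $j$, and let $e_j=F(v_j)-F(v_*)$.
Then $b_j>4\nu$, so $F$ has a subgradient at $v_j$ of norm at most $3b_j$. Strong
convexity and the descent inequality give
\[
e_j\le\frac{9b_j^2}{2a},\qquad \|v_j-v_*\|\le\frac{3b_j}a,\qquad
e_{j-1}-e_j\ge\frac{b_j^2}{2\ell}-\frac{\nu b_j}\ell\ge\frac{b_j^2}{4\ell}.
\]
Hence $e_j\le\varrho e_{j-1}$ with $\varrho=(1+a/(18\ell))^{-1}$. For $j\ge2$ it
follows that
\[
b_j^2\le4\ell e_{j-1}\le18(\ell/a)\varrho^{j-2}b_1^2 .
\]
Nonexpansiveness of the resolvent gives $\|v_1-v_*\|\le2\|z-v_*\|+\nu/\ell$, so
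$b_1\le3\ell\|z-v_*\|+\nu$. The failed stopping test gives
$\|v_j-z\|\le3rb_j/\eta$. Therefore
\[
b_1\le(9\ell r/\eta+9\ell/a+1)\,b_j .
\]
Since $b_j>0$, the last two displays yield the stated bound on $j$.
\end{proof}

\section{The EG method}\label{app:eg}

This appendix proves Lemma~\ref{lem:eg}. Define
\[
\psi:=h+\frac m2\|\cdot-z\|^2,\qquad
f(x,y):=\Phi(x,y)+\frac m2\|x-z\|^2,\qquad
\beta:=\min\Big\{\frac m{4L_x},\frac{\sqrt{m\mu}}{2L_y}\Big\}.
\]
Then $\psi$ is $m$-strongly convex, and $f(\cdot,y)$ is convex with
$2L_x$-Lipschitz gradient. Let $\tilde g$ be the approximation of $\nabla_xf$
obtained from (O2). The map
\[
{\cal P}(a,g):=\argmin_x\Big\{\ip gx+\psi(x)+\frac m{2\beta}\|x-a\|^2\Big\}
\]
costs one $h$-resolvent evaluation. Let $I$ be the least integer with
\[
(1+\beta/2)^I\ge1+\frac1\delta+\frac{(2L_y^2/m+\mu)D^2}\gamma .
\]
Starting from $(a_0,w_0)=(z,y_0)$, compute for $j=1,\dots,I$:
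\begin{itemize}
\item[(1)] $v_j={\cal P}(a_{j-1},\tilde g(a_{j-1},w_{j-1}))$;
\item[(2)] an inexact resolvent $w_j$ of $\Psi(v_j,\cdot)$ at $w_{j-1}$ with
stepsize $\beta/\mu$;
\item[(3)] $a_j={\cal P}(a_{j-1},\tilde g(v_j,w_j))$.
\end{itemize}
The output $(\bar x,\bar y)$ is the average of the pairs $(v_j,w_j)$ with weights
proportional to $(1+\beta/2)^{j-1}$.

\begin{proof}[Proof of Lemma~\ref{lem:eg}]
The number of calls is ${\cal O}(I)=\tilde{\cal O}(1/\beta)$, as claimed. Fix
$(x,y)\in X\times Y$, and let $b=\|v_j-a_j\|$. Add the three-point inequality of
step 1, tested at $a_j$, to that of step 3, tested at $x$. Using the convexity of
$f(\cdot,w_j)$ and (A2), we obtain
\begin{align*}
F_z(v_j,w_j)-F_z(x,w_j)
\le{}&\frac m{2\beta}\Big(\|x-a_{j-1}\|^2-(1+\beta)\|x-a_j\|^2
-\|v_j-a_{j-1}\|^2-b^2\Big)\\
&+\big(2L_x\|v_j-a_{j-1}\|+L_y\|w_j-w_{j-1}\|+\nu_x\big)b+\nu_x\|x-a_j\| .
\end{align*}
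Step 2 and strong concavity give
\begin{align*}
F_z(v_j,y)-F_z(v_j,w_j)
\le{}&\frac\mu{2\beta}\Big(\|y-w_{j-1}\|^2-(1+\beta)\|y-w_j\|^2
-\|w_j-w_{j-1}\|^2\Big)\\
&+\nu_y\|y-w_j\| .
\end{align*}
By the choice of $\beta$ and Young's inequality,
\begin{gather*}
2L_x\|v_j-a_{j-1}\|b\le\frac m{2\beta}\|v_j-a_{j-1}\|^2+\frac{mb^2}{8\beta},\\
L_y\|w_j-w_{j-1}\|b\le\frac\mu{2\beta}\|w_j-w_{j-1}\|^2+\frac{mb^2}{8\beta},\qquad
\nu_xb\le\frac{mb^2}{4\beta}+\frac{\nu_x^2}m,\\
\nu_x\|x-a_j\|\le\frac m4\|x-a_j\|^2+\frac{\nu_x^2}m,\qquad
\nu_y\|y-w_j\|\le\frac\mu4\|y-w_j\|^2+\frac{\nu_y^2}\mu .
\end{gather*}
Let $V_j=m\|x-a_j\|^2+\mu\|y-w_j\|^2$. Adding all these inequalities gives
\[
F_z(v_j,y)-F_z(x,w_j)\le\frac{V_{j-1}-(1+\beta/2)V_j}{2\beta}
+\frac{2\nu_x^2}m+\frac{\nu_y^2}\mu .
\]
The weighted sum over $j$ telescopes. By convexity in $x$ and concavity in $y$,
\[
F_z(\bar x,y)-F_z(x,\bar y)\le\frac{V_0}{4[(1+\beta/2)^I-1]}
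+\frac{2\nu_x^2}m+\frac{\nu_y^2}\mu .
\]
Now take $x=x(z,\bar y)$, and let $y$ maximize $F_z(\bar x,\cdot)$.
Lemma~\ref{lem:basic} gives $V_0\le2Q(z)+(2L_y^2/m+\mu)D^2$. By the choice of $I$,
the first term on the right is at most $\delta Q(z)/2+\gamma/4$. By
\eqref{eq:noise}, the second is at most $\gamma/200$. In view of
\eqref{eq:consts}, this proves \eqref{eq:gap}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCCH} M.~Bernasconi, M.~Castiglioni, A.~Celli, and A.~Hollender,
\emph{Min-max optimization requires exponentially many queries},
arXiv:2605.13806, 2026.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford,
\emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020),
pp.~71--120.

\bibitem{DSZ} C.~Daskalakis, S.~Skoulakis, and M.~Zampetakis,
\emph{The complexity of constrained min-max optimization}, in STOC, 2021.

\bibitem{dAspremont} A.~d'Aspremont, \emph{Smooth optimization with approximate
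gradient}, SIAM J. Optim., 19 (2008), pp.~1171--1183.

\bibitem{DGN} O.~Devolder, F.~Glineur, and Y.~Nesterov, \emph{First-order methods
of smooth convex optimization with inexact oracle}, Math. Program., 146 (2014),
pp.~37--75.

\bibitem{HPV} M.~D. Hirsch, C.~H. Papadimitriou, and S.~A. Vavasis,
\emph{Exponential lower bounds for finding Brouwer fixed points}, J. Complexity,
5 (1989), pp.~379--416.

\bibitem{JNJ} C.~Jin, P.~Netrapalli, and M.~I. Jordan, \emph{What is local
optimality in nonconvex-nonconcave minimax optimization?}, in ICML, 2020.

\bibitem{Ke} S.~Ke, S.~Mei, and J.~Zhang, \emph{Efficient parameter-free
first-order methods for nonsmooth composite minimax optimization},
arXiv:2609.25752, 2026.

\bibitem{Kerger} P.~Kerger, M.~Molinaro, H.~Jiang, and A.~Basu, \emph{A universal
transfer theorem for convex optimization algorithms using inexact first-order
oracles}, arXiv:2406.00576, 2024.

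\bibitem{Kiwiel} K.~C. Kiwiel, \emph{An aggregate subgradient method for nonsmooth
convex minimization}, Math. Program., 27 (1983), pp.~320--341.

\bibitem{KM} W.~Kong and R.~D.~C. Monteiro, \emph{An accelerated inexact proximal
point method for solving nonconvex-concave min-max problems}, SIAM J. Optim.,
31 (2021), pp.~2558--2585.

\bibitem{LJJ2} T.~Lin, C.~Jin, and M.~I. Jordan, \emph{Near-optimal algorithms for
minimax optimization}, in COLT, 2020.

\bibitem{LJJ1} T.~Lin, C.~Jin, and M.~I. Jordan, \emph{On gradient descent ascent
for nonconvex-concave minimax problems}, in ICML, 2020.

\bibitem{Nemirovski} A.~Nemirovski, \emph{Prox-method with rate of convergence
$O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators
and smooth convex-concave saddle point problems}, SIAM J. Optim., 15 (2004),
pp.~229--251.

\bibitem{Nesterov} Y.~Nesterov, \emph{Smooth minimization of non-smooth
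functions}, Math. Program., 103 (2005), pp.~127--152.

\bibitem{Nouiehed} M.~Nouiehed, M.~Sanjabi, T.~Huang, J.~D. Lee, and
M.~Razaviyayn, \emph{Solving a class of non-convex min-max games using iterative
first order methods}, in NeurIPS, 2019.

\bibitem{OLR} D.~M. Ostrovskii, A.~Lowy, and M.~Razaviyayn, \emph{Efficient search
of first-order Nash equilibria in nonconvex-concave smooth min-max problems},
SIAM J. Optim., 31 (2021), pp.~2508--2538.

\bibitem{Pan} S.~Pan, T.~Zheng, and J.~Li, \emph{Optimal deterministic first-order
oracle complexity for nonconvex-concave minimax optimization}, arXiv:2609.14235,
2026.

\bibitem{RL} A.~Risteski and Y.~Li, \emph{Algorithms and matching lower bounds for
approximately-convex optimization}, in NIPS, 2016.

\bibitem{SV} Y.~Singer and J.~Vondr\'ak, \emph{Information-theoretic lower bounds
for convex optimization with erroneous oracles}, in NIPS, 2015.

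\bibitem{Vasin} A.~Vasin, V.~Krivchenko, D.~Kovalev, F.~Stonyakin, N.~Tupitsa,
P.~Dvurechensky, M.~Alkousa, N.~Kornilov, and A.~Gasnikov, \emph{On solving
minimization and min-max problems by first-order methods with relative error in
gradients}, arXiv:2503.06628, 2025.

\bibitem{ZXSL} J.~Zhang, P.~Xiao, R.~Sun, and Z.-Q. Luo, \emph{A single-loop
smoothed gradient descent-ascent algorithm for nonconvex-concave min-max
problems}, in NeurIPS, 2020.

\bibitem{ZXS} M.~Zhang, Z.~Xu, and A.~M.-C. So, \emph{A single-loop method with
optimal leading-order oracle complexity for optimization and game stationarity in
nonconvex--concave minimax optimization}, arXiv:2609.17973, 2026.

\end{thebibliography}
\end{document}
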